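# The Optimal Dimension Independent Trade-off between Full Gradients and Reusable Random Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Mahdavi and Jin showed that a strongly convex expectation of smooth functions, with condition number $\kappa$, can be minimized with $O(\log 1/\epsilon)$ full gradients and $O(\kappa^2\log 1/\epsilon)$ random functions. Their oracle returns a whole function, yet their algorithm discards it after two gradient evaluations. Later methods reuse sampled functions and save polynomial factors in $\kappa$, at the price of logarithmic factors. We prove that no such saving is possible if the guarantee must be independent of the dimension $d$.

Let $\epsilon$ be a small relative error and $\ell=\ln(1/\epsilon)$. Given $m$ full gradients, where $\ell\le m\le\sqrt\kappa\,\ell/300$, the optimal dimension independent number of random functions is $\Theta(\kappa^2\ell^4/m^3)$. It is $\Theta(\kappa\ell^2/m)$ if the random functions are convex. The lower bounds hold for all randomized algorithms and use instances of exponential dimension. For convex quadratics, we also determine the effect of the dimension once $d\ge\mathrm{poly}(\kappa,\ell)$: with $N\le\kappa\min\{\ell,\ln d\}$ random functions, the optimal number of full gradients is $\Theta(\min\{\sqrt\kappa\,\ell,\ \kappa\ell^2/N,\ \ell\sqrt{\kappa\ln d/N}\})$.

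## 1 Introduction

Many learning problems take the form

$$\min_{\mathbf w\in\mathcal W}F(\mathbf w)=\mathrm E_f[f(\mathbf w)],$$

where each $f$ is $L$-smooth and $F$ is $\lambda$-strongly convex. Write $\kappa=L/\lambda$ and $\ell=\ln(1/\epsilon)$. Full gradients alone reduce the error by a factor $\epsilon$ in $\Theta(\sqrt\kappa\,\ell)$ steps [11, 12]. Zhang, Mahdavi and Jin [16] added a second oracle, which returns a random function $f$. Their Epoch Mixed Gradient Descent (EMGD) needs only $O(\ell)$ full gradients, together with $O(\kappa^2\ell)$ random functions.

Two features of this result motivate our work.

1. The oracle returns the *whole function*. An algorithm may store it, evaluate it again in later epochs, or build a preconditioner from it. Lower bounds that count stochastic gradients therefore do not apply.
2. The guarantee is *independent of the dimension* $d$.

EMGD makes little use of the first feature, and methods that exploit it can do much better. Consider convex random functions and $m$ full gradients. Accelerated variance reduction with fresh samples uses about $\kappa/m$ functions, whereas the sample reuse framework of [8] uses $\tilde O(\kappa/m^2)$. It is natural to expect that reuse also improves dimension independent guarantees such as that of EMGD.

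We show that it does not. In sufficiently high dimension, an algorithm with unlimited access to its sampled functions does no better, up to constant factors, than one that evaluates two gradients of each function and then discards it. Table 1 gives the resulting trade-off. In particular, the pair $(\ell,\kappa^2\ell)$ of [16] is optimal for large $\kappa$: neither count can be reduced in order while the other is kept.

Table 1: The optimal dimension independent number of random functions, given $m$ full gradients, for large $\kappa$ and $\epsilon\le1/144$.

| Random functions | $m=\Theta(\ell)$ | $\ell\le m\le\sqrt\kappa\,\ell/300$ |
|---|---|---|
| Smooth | $\Theta(\kappa^2\ell)$ | $\Theta(\kappa^2\ell^4/m^3)$ |
| Smooth and convex | $\Theta(\kappa\ell)$ | $\Theta(\kappa\ell^2/m)$ |

For $m$ full gradients and $N$ random functions, the hard instances have dimension $e^{O(m+N)}$ in the first row and $e^{O(m)}$ in the second. The convex construction also works in polynomial dimension, where it shows that $N$ functions are worth at most about $N/\min\{m,\ln d\}$ fresh functions per epoch. For convex quadratics and $N\le\kappa\min\{\ell,\ln d\}$, this is tight. Thus the factor $\ln d$ that matrix concentration introduces into subsampled preconditioning is part of the complexity of the problem.

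## 2 Related Work

We begin with methods that use fresh samples. The mixed gradient of [16] also underlies SVRG [9], which needs $O(\kappa)$ samples per epoch when they are convex. Accelerated versions exist for convex samples [1, 19] and nonconvex samples [2], and the benefit of very long epochs was analyzed in [6]. Our algorithm is a variant of these methods, closest to [19], and its rates are essentially known. We include a short proof because we need every ratio $N/m$ without extra logarithms. The contribution of this paper is the lower bound.

A second group of methods reuses samples. Statistical preconditioning [7, 17] builds a preconditioner from $N$ losses. For least squares, it reduces the condition number to $O(1+\kappa\ln d/N)$ [7]. Jin, Karmarkar, Sidford and Wang [8] study finite sums in a model where one sample query gives permanent access to a chosen component. For smooth convex components, they obtain $\tilde O(m)$ full gradients with $\tilde O(\kappa/m^2)$ sample queries.

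Lower bounds for finite sums [15, 18] charge for every evaluation of a component, so they do not restrict reuse. Communication lower bounds are closer to our setting. Arjevani and Shamir [3] treat adversarially chosen, similar local functions. Lee, Lin, Ma and Yang [10] prove that a class of distributed first order methods with $N$ functions per machine needs $\tilde\Omega(\sqrt{\kappa/N}\,\ell)$ rounds. This is the order attained with reuse, so it does not separate low from high dimension. In the two-oracle model, we obtain $\Omega(\min\{\sqrt\kappa\,\ell,\kappa\ell^2/N\})$ in high dimension.

Our proof draws on three existing ideas. Chebyshev polynomials give the classical lower bounds for quadratics [11]. Random rotations reduce adaptive matrix-vector algorithms to Krylov methods [4, 5], and Lemma 2 is a self-contained version of this idea that allows for the information in the samples. Absorbing a weight into a polynomial of higher degree is a standard device of weighted approximation [13].

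## 3 The Optimal Trade-off

### 3.1 Preliminaries

An instance consists of a closed convex set $\mathcal W\subseteq\mathbb R^d$ containing $\mathbf 0$, and a distribution over functions $f$ whose gradients are $L$-Lipschitz on $\mathbb R^d$. The mean $F=\mathrm E f$ satisfies $\nabla F=\mathrm E\nabla f$, and $F-\frac\lambda2\|\cdot\|^2$ is convex. We assume that $L$ and $\lambda$ are known and that $\kappa\ge2$. As in [16], there are two oracles.

1. The gradient oracle $\mathcal O_g$ returns $\nabla F(\mathbf w)$ at a chosen point.
2. The function oracle $\mathcal O_f$ returns a complete description of an independent copy of $f$.

An algorithm makes at most $N\ge1$ calls to $\mathcal O_f$ and at most $m\ge1$ calls to $\mathcal O_g$. It may be randomized, and its computation is unrestricted. In the lower bound we allow more: $m$ *rounds* of parallel calls to $\mathcal O_g$, with $q\ge m$ calls in total.

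Let $\mathbf w^*$ be the minimizer. The relative error of the output is

$$\mathrm{err}(\widehat{\mathbf w})=\frac{F(\widehat{\mathbf w})-F(\mathbf w^*)}{F(\mathbf 0)-F(\mathbf w^*)}.$$

An algorithm has *accuracy* $\epsilon$ on a class if, on every instance of the class, $\mathrm{err}(\widehat{\mathbf w})\le\epsilon$ with probability at least $1/2$.

The *general class* has no further assumption. In the *convex class*, every $f$ is convex. To treat them together, define

$$(\alpha,\Gamma)=\begin{cases}(1/2,\ 16^N)&\text{general class},\\ (1,\ 1)&\text{convex class},\end{cases}\qquad K_r=\frac{\kappa}{(1+N/r)^\alpha}.\tag{1}$$

The quantity $K_r$ is the effective condition number when the $N$ functions are divided into $r$ batches.

### 3.2 The Algorithm

Algorithm 1 describes one epoch of the method that matches our lower bound. It combines mixed gradients with momentum.

**Algorithm 1** One accelerated epoch

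---

**Input:** $\mathbf x,\mathbf z\in\mathcal W$, momentum $\tau\in(0,1)$, length $T$

1. Choose the parameters.
   - General class, or $T=1$: $\bar{\mathbf w}=(1-\tau)\mathbf x+\tau\mathbf z$, $\ \mu=L+L\sqrt T$, $\ \gamma=L/\sqrt T$.
   - Convex class with $T>1$: $\bar{\mathbf w}=\mathbf x$, $\ \mu=L+L\max\{2,1/(1-\tau)\}$, $\ \gamma=0$.
2. Obtain $\nabla F(\bar{\mathbf w})$. Set $\mathbf u_1=\mathbf z$, and write $\mathbf w_t=(1-\tau)\mathbf x+\tau\mathbf u_t$.
3. For $t=1,\dots,T$, draw $f_t$ and compute
$$\mathbf g_t=\nabla F(\bar{\mathbf w})+\nabla f_t(\mathbf w_t)-\nabla f_t(\bar{\mathbf w}),$$
$$\mathbf u_{t+1}=\operatorname*{argmin}_{\mathbf u\in\mathcal W}\ \langle\mathbf g_t,\mathbf u\rangle+\frac{\tau\mu}2\|\mathbf u-\mathbf u_t\|^2+\frac{\tau\gamma}2\|\mathbf u-\mathbf z\|^2.$$

**Return** $\mathbf x^+=\frac1T\sum_{t=1}^T\mathbf w_{t+1}$ and $\mathbf z^+=\big(\mu\mathbf u_{T+1}+\gamma\sum_{t=1}^T\mathbf u_{t+1}\big)/(\mu+\gamma T)$

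---

Set $T=\max\{1,\lfloor N/m\rfloor\}$ and $\tilde K=\kappa/T^\alpha$. When $T=1$ we have $\mathbf w_1=\bar{\mathbf w}$, so no function needs to be drawn.

The full method starts at $\mathbf x=\mathbf 0$ and runs as many complete *stages* as fit into $m$ epochs. Each stage first resets $\mathbf z=\mathbf x$.

- If $\tilde K\ge1/81$, a stage has $M=\lceil1+5\sqrt{\tilde K}\rceil$ epochs, with $\tau_k=2/(k+3)$ in epoch $k$.
- If $\tilde K<1/81$, a stage is one epoch with $\tau=1-\sqrt{\tilde K}$.

The output is the final $\mathbf x$.

### 3.3 The Convergence Rates

Our main result is the following lower bound. The parameter $r$ trades its strength against the dimension.

**Theorem 1.** *Fix either class and an integer $r\ge1$. Let $J=m+1+r$ and assume*

$$d\ge50\,(q+2)(J+1)^2e^{2r}\,\Gamma.\tag{2}$$

*For every algorithm that uses $N$ random functions and $q$ full gradients in $m$ rounds, there is an instance with quadratic random functions and $\mathcal W=\mathbb R^d$ on which, with probability at least $3/4$,*

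$$\mathrm{err}(\widehat{\mathbf w})\ge\frac1{12}\left(1+\frac6{\sqrt{K_r}}\right)^{-4J}.\tag{3}$$

*In the convex class, the instance can be taken to be an average of $n$ functions, for any $n\ge2N$. The bound then holds even if the algorithm adaptively chooses which $N$ components it sees.*

**Theorem 2.** *For either class and every dimension, the method of Section 3.2 uses at most $m$ full gradients and $N$ random functions, and*

$$\mathrm E[\mathrm{err}(\widehat{\mathbf w})]\le2\left(1+\frac1{\sqrt{K_m}}\right)^{-m/68}.$$

Taking $r=m$ makes the two bounds match, up to constants in the exponent.

**Corollary 1.** *Let $\epsilon\le1/144$. For either class, accuracy $\epsilon$ in all dimensions with budgets $m$ and $N$*

$$\text{requires }\ m\ln(1+K_m^{-1/2})\ge\ell/144,\quad\text{and is attainable if }\ m\ln(1+K_m^{-1/2})\ge90\,\ell.\tag{4}$$

*In particular, for $\ell\le m\le\sqrt\kappa\,\ell/300$, the least sufficient $N$ is $\Theta\big(m(\kappa\ell^2/m^2)^{1/\alpha}\big)$.*

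*Proof.* Put $v=K_m^{-1/2}$ and $r=m$. Since $J\le3m$ and $1+6v\le(1+v)^6$, Theorem 1 gives $72m\ln(1+v)\ge\ell-\ln12\ge\ell/2$. Conversely, $90\ell\ge68(\ell+\ln4)$, so the second condition makes the bound of Theorem 2 at most $\epsilon/2$. Markov's inequality then gives accuracy $\epsilon$.

The first condition implies $(1+N/m)^\alpha\ge\kappa\ell^2/(144m)^2$. The right side exceeds $4$ when $m\le\sqrt\kappa\,\ell/300$, which yields the lower bound on $N$. For $m\ge\ell$, the second condition holds once $v\ge C\ell/m$ for a large absolute constant $C$, which yields the upper bound. ∎

Smaller values of $r$ describe what happens in a given dimension.

**Theorem 3.** *Consider convex quadratic random functions on $\mathcal W=\mathbb R^d$. Assume $\epsilon\le1/144$, $d\ge10^7\kappa^3\ell^6$ and $N\le\kappa\min\{\ell,\ln d\}$. The least $m\ge1$ for which accuracy $\epsilon$ is attainable with $m$ full gradients is*

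$$\Theta\left(\min\left\{\sqrt\kappa\,\ell,\ \ \frac{\kappa\ell^2}N,\ \ \ell\sqrt{\frac{\kappa\ln d}N}\right\}\right).\tag{5}$$

### 3.4 Comparisons

1. **EMGD.** Fix a constant $C$ and let $\kappa$ be large. By (4), a dimension independent method with $m\le C\ell$ needs $N=\Omega(\kappa^2\ell)$ in the general class. Conversely, if $N\le C\kappa^2\ell$, then (4) gives $m+(C\ell)^{1/4}m^{3/4}\ge\ell/144$, so $m=\Omega(\ell)$. Only constants, and the factor $\ln\ell$ from the union bound over epochs in [16], can be saved.

2. **Nesterov's method.** In both classes, (4) implies $m(m+N)=\Omega(\kappa\ell^2)$. So in high dimension, $O(\sqrt\kappa\,\ell)$ whole random functions save at most a constant factor in full gradients.

3. **Sample reuse.** The finite-sum form of Theorem 1 applies to the model of [8] whenever at most half of the components are queried. It shows that the trade-off $N=\tilde O(\kappa/m^2)$ is optimal up to logarithms for $m\ll\sqrt\kappa$, and that its hidden factors must depend on $d$.

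4. **Preconditioning.** Take constant $\epsilon$ and $N\approx\sqrt\kappa$ convex quadratics. By Theorem 3, the optimal number of full gradients is $\Theta(\kappa^{1/4}\sqrt{\ln\kappa})$ when $d\approx\kappa^4$. It grows as $\kappa^{1/4}\sqrt{\ln d}$ until it reaches $\Theta(\sqrt\kappa)$. Our hard samples have Hessians of high rank, so this statement does not cover the special case of linear prediction losses.

## 4 The Analysis

### 4.1 The Main Idea

We choose random quadratics whose Hessians are diagonal in a common hidden basis. After $N$ samples, each hidden coordinate has a *pattern*, namely the list of its $N$ sampled curvatures. The algorithm can separate coordinates with different patterns, but it cannot identify the basis among coordinates that share a pattern. We show that it can do little more than apply one residual polynomial of degree $m+1$ for each pattern.

Consider the convex class. A coordinate with mean curvature $\lambda+x$ can show curvature $\lambda$ in all $N$ samples with probability about $e^{-Nx/L}$. Coordinates with $x\gg L/N$ therefore rarely look flat, and it is tempting to ignore them. However, a polynomial of degree $m$ that is tuned to a short interval grows exponentially outside it. These rare coordinates matter until their weight falls to about $e^{-m}$, that is, up to $x\approx Lm/N$. This gives the effective condition number $\kappa m/N$. In dimension $d$, such coordinates exist only up to $x\approx L\ln d/N$, which explains the third term of (5).

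Lemma 1 bounds the information in a pattern. Lemma 2 reduces any algorithm to polynomials, and Lemma 3 bounds their error.

### 4.2 The Details of the Lower Bound

**The objective.** Let $\theta=2r/(N+2r)$. Set $\sigma=\sqrt\theta$ in the general class and $\sigma=\theta/4$ in the convex class, and put $a=\sigma(L-\lambda)$. For $j=0,\dots,J$, define

$$y_j=\frac{1-\cos(j\pi/J)}2,\qquad\lambda_j=\lambda+ay_j,\qquad c_j=\prod_{i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j}.$$

Let $\Lambda=\sum_j|c_j|$ and $\nu_j=|c_j|/\Lambda$. By Lagrange interpolation,

$$p(0)=\sum_jc_jp(\lambda_j)\quad\text{for every polynomial }p\text{ of degree at most }J.\tag{6}$$

Let $C_J$ be the Chebyshev polynomial of degree $J$. The sign of $c_j$ is $(-1)^j=C_J(1-2y_j)$. Applying (6) to $C_J(1-2(x-\lambda)/a)$ therefore gives

$$\Lambda=C_J(1+2\lambda/a)\le\big(1+2\sqrt{\lambda/a}\big)^{2J}\le\big(1+6/\sqrt{K_r}\big)^{2J}.\tag{7}$$

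Here we used $C_J(x)\le(x+\sqrt{x^2-1})^J$ for $x\ge1$, and $\lambda/a\le2/(\kappa\sigma)\le8/K_r$.

Divide the $d$ coordinates into groups $0,\dots,J$ of sizes $d_j\ge\lfloor d/(J+1)\rfloor$. Define a diagonal matrix $D$ and a vector $\mathbf b$ by $D_{ii}=\lambda_j$ and $b_i=\sqrt{\nu_j\lambda_j/d_j}$ for $i$ in group $j$. Draw a uniformly random orthogonal matrix $U$ and set

$$F(\mathbf w)=\tfrac12\mathbf w^\top UDU^\top\mathbf w-\langle U\mathbf b,\mathbf w\rangle,\qquad f_t(\mathbf w)=\tfrac12\mathbf w^\top UH_tU^\top\mathbf w-\langle U\mathbf b,\mathbf w\rangle.$$

Then $F$ is $\lambda$-strongly convex and $F(\mathbf 0)-F(\mathbf w^*)=\frac12\mathbf b^\top D^{-1}\mathbf b=\frac12$. Hence

$$\mathrm{err}(\mathbf w)=\|D^{1/2}(U^\top\mathbf w-D^{-1}\mathbf b)\|^2.\tag{8}$$

**The random functions.** The matrices $H_t$ are diagonal and independent of $U$. Different coordinates are generated independently. For a coordinate $i$ in group $j$, we proceed as follows.

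- *General class.* Independently for each $t$, let $(H_t)_{ii}=\pm L$ with probabilities $(1\pm\lambda_j/L)/2$. Then $f_t$ is $L$-smooth and $\mathrm EH_t=D$.
- *Convex class.* Fix $n\ge2N$. Choose a uniformly random subset of $\{1,\dots,n\}$ of size $k_j=\lceil n\sigma y_j\rceil$. Let $(H_t)_{ii}=\lambda+nay_j/k_j$ for $t$ in the subset, and $(H_t)_{ii}=\lambda$ otherwise. All entries lie in $[\lambda,L]$, and $F=\frac1n\sum_{t=1}^nf_t$ exactly.

In the convex class, we let the algorithm choose $N$ components, which allows it to simulate $N$ calls to $\mathcal O_f$. Given $U$ and the components seen so far, the unseen components are exchangeable. Also, $F$ depends only on $U$. We may thus answer the $t$-th request for a new component with $f_t$, without changing the distribution of the error.

In both classes, we can therefore give $f_1,\dots,f_N$ to the algorithm at the start. It suffices to prove (3) with probability $3/4$ over the random instance and the run, since averaging then gives a fixed instance.

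The pattern of coordinate $i$ is $((H_1)_{ii},\dots,(H_N)_{ii})$. Let $P_j$ be its distribution in group $j$, and let $\mathcal S$ be the support of $P_0$.

**Lemma 1.** *For every $j$,*

$$\min_{s\in\mathcal S}P_j(s)\ge\frac{|\mathcal S|}{3\Gamma e^{2r}},\qquad\text{and}\qquad(1-y_j)^{2r}\sum_{s\in\mathcal S}\frac{P_0(s)^2}{P_j(s)}\le3.\tag{9}$$

*Proof.* In the general class, $|\mathcal S|=2^N$. Each sign has probability at least $(1-\sigma)(1-1/\kappa)/2\ge(1-\theta)/8$. Since $(1-\theta)^N=(1+2r/N)^{-N}\ge e^{-2r}$, the first claim follows.

Next, $L^2-\lambda_j^2\ge(L-\lambda)^2(1-\sigma y_j)(1+\sigma y_j)$. By independence of the signs,

$$\sum_s\frac{P_0(s)^2}{P_j(s)}=\left(1+\frac{(\lambda_j-\lambda)^2}{L^2-\lambda_j^2}\right)^N\le(1-\theta y_j^2)^{-N}\le(1-\theta y_j)^{-N}.$$

Since $\theta N\le2r$, Bernoulli's inequality gives $(1-y_j)^{2r}\le(1-y_j)^{\theta N}\le(1-\theta y_j)^N$. This proves the second claim.

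In the convex class, $k_0=0$, so $\mathcal S$ contains only $s_0=(\lambda,\dots,\lambda)$. We have

$$P_j(s_0)=\prod_{i=0}^{k_j-1}\left(1-\frac N{n-i}\right).$$

In this product $i<n\sigma\le n/4$, so $N/(n-i)\le4N/(3n)\le2/3$. On $[0,2/3]$ we have $1-u\ge3^{-3u/2}$, so each factor is at least $3^{-2N/n}$. Using $k_j\le n\sigma y_j+1$, $2N\le n$ and $2N\sigma\le r$, we get

$$P_j(s_0)\ge\tfrac13\,3^{-ry_j}\ge\tfrac13e^{-2ry_j}\ge\tfrac13\max\{e^{-2r},(1-y_j)^{2r}\}.$$

This gives both claims. ∎

**Reduction to polynomials.** Condition on $H_1,\dots,H_N$ and on the internal randomness of the algorithm. Let $V_s$ be the span of the coordinates with pattern $s$. Let $E_{s,j}\subseteq V_s$ be the span of those in group $j$, and put $d_{s,j}=\dim E_{s,j}$. Write $\mathbf b_s$ and $\mathbf b_{s,j}$ for the projections of $\mathbf b$ on these spaces, and $\Pi_Z$ for the orthogonal projection on a subspace $Z$. Define

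$$\mathcal K_k=\operatorname{span}\{D^i\mathbf b_s:\ 0\le i\le k,\ s\text{ any pattern}\}.$$

**Lemma 2.** *There are random subspaces $Z_{s,j}\subseteq E_{s,j}$, with direct sum $Z$, such that $U^\top\widehat{\mathbf w}\in Z+\mathcal K_m$ and, whenever $d_{s,j}\ge1$,*

$$\mathrm E_U\|\Pi_Z\mathbf b_{s,j}\|^2\le\frac{q+1}{d_{s,j}}\|\mathbf b_{s,j}\|^2.\tag{10}$$

*Proof.* We reveal $U$ gradually to an observer who simulates the algorithm. The observer knows $D$, $\mathbf b$, the matrices $H_1,\dots,H_N$, and all the spaces $UV_s$. It also knows the restriction of $U$ to a subspace $Y=Z+\mathcal K_k$. Initially $Z=\{\mathbf 0\}$ and $k=0$. This information determines $f_1,\dots,f_N$, because each $H_t$ is scalar on each $V_s$, and $\mathbf b\in\mathcal K_0$.

The space $Y$ is always the direct sum of the spaces $Y\cap V_s$. We maintain the following invariant.

> Given the observer's information, the restrictions of $U$ to the spaces $V_s\cap Y^\perp$ are independent, uniformly random isometries onto the known spaces $UV_s\cap(UY)^\perp$.

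We use two consequences of the invariance of Haar measure. First, a uniform isometry conditioned on its restriction to a fixed subspace is uniform between the orthogonal complements. Second, the preimage of a fixed unit vector is uniform on the sphere, and conditioning on this preimage again leaves a uniform isometry between the complements. The invariant holds initially by the same Haar invariance.

To *absorb* a vector $\mathbf v$ known to the observer, do the following for each $s$.

1. Let $\mathbf v_s$ be the projection of $\mathbf v$ on $UV_s\cap(UY)^\perp$. If it is zero, skip this $s$.
2. Reveal $\mathbf h_s=U^\top\mathbf v_s/\|\mathbf v_s\|$, which is uniform on the unit sphere of $V_s\cap Y^\perp$.
3. For every $j$, enlarge $Z_{s,j}$ by the projection of $\mathbf h_s$ on $E_{s,j}$. Reveal $U$ on the enlarged $Y$, which contains $\mathbf h_s$.

The two facts above show that this preserves the invariant. Afterwards, $U^\top\mathbf v\in Y$.

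In each round, absorb the query points one at a time. Then increase $k$ by one and reveal $U$ on the new $Y$. Since $D(Z+\mathcal K_k)\subseteq Z+\mathcal K_{k+1}$, the observer can now compute $\nabla F(\mathbf v)=U(DU^\top\mathbf v-\mathbf b)$ for every query $\mathbf v$ of that round. After $m$ rounds, absorb $\widehat{\mathbf w}$. This gives $U^\top\widehat{\mathbf w}\in Z+\mathcal K_m$ after at most $q+1$ absorptions.

It remains to prove (10). Fix $(s,j)$ with $d_{s,j}>q+1$, as the claim is trivial otherwise. Consider an absorption that follows $i\le q$ earlier ones, so that $\dim Z_{s,j}\le i$. Let $\mathbf b'=\mathbf b_{s,j}-\Pi_Z\mathbf b_{s,j}$. If $\mathbf b'=\mathbf 0$ or $s$ is skipped, then $\mathbf b'$ does not change. Otherwise, decompose orthogonally

$$E_{s,j}=Z_{s,j}\oplus\operatorname{span}\{\mathbf b'\}\oplus R,\qquad\dim R\ge d_{s,j}-i-1.$$

The projection of $\mathcal K_k$ on $E_{s,j}$ is spanned by $\mathbf b_{s,j}$. Hence $R\subseteq V_s\cap Y^\perp$.

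Represent $\mathbf h_s$ as the direction of a standard Gaussian vector $\mathbf g$ in $V_s\cap Y^\perp$. The projection of $\mathbf g$ on $E_{s,j}$ equals $\xi\,\mathbf b'/\|\mathbf b'\|+\Pi_R\mathbf g$, where $\xi$ is a centered Gaussian of variance at most one. The vector $\Pi_R\mathbf g$ is standard Gaussian in $R$. It is independent of $\xi$, because $R\subseteq V_s\cap Y^\perp$ and $R\perp\mathbf b'$.

The absorption removes the fraction $\xi^2/(\xi^2+\|\Pi_R\mathbf g\|^2)$ of $\|\mathbf b'\|^2$. Its expectation is largest when $\xi$ has variance one. By symmetry, it is then $1/(\dim R+1)\le1/(d_{s,j}-i)$. At the end, therefore,

$$\mathrm E\|\mathbf b'\|^2\ge\|\mathbf b_{s,j}\|^2\prod_{i=0}^q\left(1-\frac1{d_{s,j}-i}\right)=\left(1-\frac{q+1}{d_{s,j}}\right)\|\mathbf b_{s,j}\|^2,$$

which is (10). ∎

The next lemma shows that choosing a separate polynomial for each pattern is worth at most $r$ additional degrees.

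**Lemma 3.** *For any polynomials $(p_s)_{s\in\mathcal S}$ of degree at most $m+1$ with $p_s(0)=1$,*

$$\sum_{s\in\mathcal S}\sum_{j=0}^J\nu_jP_j(s)\,p_s(\lambda_j)^2\ge\frac1{3\Lambda^2}.$$

*Proof.* The polynomial $p_s(x)(1-(x-\lambda)/a)^r$ has degree at most $J$, and its value at zero is at least one. By (6),

$$\frac1\Lambda\le\sum_j\nu_j|p_s(\lambda_j)|(1-y_j)^r.$$

Average over $s\sim P_0$ and apply the Cauchy–Schwarz inequality:

$$\frac1{\Lambda^2}\le\left(\sum_{s,j}\nu_jP_j(s)p_s(\lambda_j)^2\right)\left(\sum_j\nu_j(1-y_j)^{2r}\sum_{s}\frac{P_0(s)^2}{P_j(s)}\right).$$

By (9), the second factor is at most $3$. ∎

**Proof of Theorem 1.** Fix $s\in\mathcal S$ and $j$. The count $d_{s,j}$ is binomial with mean $d_jP_j(s)$. By (2) we have $d_j\ge48(q+2)(J+1)e^{2r}\Gamma$, so (9) gives

$$d_jP_j(s)\ge16(q+2)(J+1)|\mathcal S|.\tag{11}$$

By Chebyshev's inequality, the event $d_{s,j}\ge d_jP_j(s)/2$ fails with probability at most $4/(d_jP_j(s))$. Given any patterns for which it holds, (10) and Markov's inequality show that $\|\Pi_Z\mathbf b_{s,j}\|^2\le\frac12\|\mathbf b_{s,j}\|^2$ fails with probability at most $4(q+1)/(d_jP_j(s))$.

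By (11) and a union bound, both events hold for all $s\in\mathcal S$ and all $j$ with probability at least $3/4$. Since $\|\mathbf b_{s,j}\|^2=d_{s,j}\nu_j\lambda_j/d_j$, we then have

$$\|\mathbf b_{s,j}-\Pi_Z\mathbf b_{s,j}\|^2\ge\tfrac14\lambda_j\nu_jP_j(s).\tag{12}$$

By Lemma 2, $U^\top\widehat{\mathbf w}=\boldsymbol\zeta+\sum_s\phi_s(D)\mathbf b_s$, where $\boldsymbol\zeta\in Z$ and each $\phi_s$ is a polynomial of degree at most $m$. Put $p_s(x)=1-x\phi_s(x)$. The component of $U^\top\widehat{\mathbf w}-D^{-1}\mathbf b$ in $E_{s,j}$ equals $-p_s(\lambda_j)\mathbf b_{s,j}/\lambda_j$ plus a vector of $Z_{s,j}$. Thus

$$\mathrm{err}(\widehat{\mathbf w})\overset{(8)}\ge\sum_{s\in\mathcal S,\,j}\frac{p_s(\lambda_j)^2}{\lambda_j}\|\mathbf b_{s,j}-\Pi_Z\mathbf b_{s,j}\|^2\overset{(12)}\ge\frac14\sum_{s\in\mathcal S,\,j}\nu_jP_j(s)p_s(\lambda_j)^2\ge\frac1{12\Lambda^2}.$$

The last step is Lemma 3. It holds for all polynomials, so their dependence on the run does not matter. Substituting (7) proves (3). ∎

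### 4.3 The Details of the Upper Bound

Write $\Delta(\mathbf x)=F(\mathbf x)-F(\mathbf w^*)$ and $B=\mu/T+\gamma$.

**Lemma 4.** *Algorithm 1 satisfies*

$$\mathrm E\left[\Delta(\mathbf x^+)+\frac{\tau^2B}2\|\mathbf z^+-\mathbf w^*\|^2\right]\le(1-\tau)\Delta(\mathbf x)+\frac{\tau^2B}2\|\mathbf z-\mathbf w^*\|^2.\tag{13}$$

*Proof.* Let $\rho_t=\|\mathbf u_t-\mathbf w^*\|^2$, $\boldsymbol\delta_t=\mathbf u_{t+1}-\mathbf u_t$ and $\mathbf e_t=\mathbf g_t-\nabla F(\mathbf w_t)$. Also define

$$A_t=\mu\rho_t+\gamma\rho_1-(\mu+\gamma)\rho_{t+1},\qquad G_t=F(\mathbf x)-F(\mathbf w_t)-\langle\nabla F(\mathbf w_t),\mathbf x-\mathbf w_t\rangle\ge0.$$

The objective that defines $\mathbf u_{t+1}$ is $\tau(\mu+\gamma)$-strongly convex. Comparing its minimizer with $\mathbf w^*$ gives

$$\langle\mathbf g_t,\mathbf u_{t+1}-\mathbf w^*\rangle\le\frac\tau2\left(A_t-\mu\|\boldsymbol\delta_t\|^2-\gamma\|\mathbf u_{t+1}-\mathbf z\|^2\right).\tag{14}$$

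Since $\tau(\mathbf w^*-\mathbf u_t)=(1-\tau)(\mathbf x-\mathbf w_t)+\tau(\mathbf w^*-\mathbf w_t)$, convexity of $F$ gives

$$\Delta(\mathbf w_t)+\tau\langle\nabla F(\mathbf w_t),\mathbf w^*-\mathbf u_t\rangle\le(1-\tau)(\Delta(\mathbf x)-G_t).\tag{15}$$

By smoothness, $\Delta(\mathbf w_{t+1})\le\Delta(\mathbf w_t)+\tau\langle\nabla F(\mathbf w_t),\boldsymbol\delta_t\rangle+\frac{L\tau^2}2\|\boldsymbol\delta_t\|^2$. We expand the inner product as

$$\langle\nabla F(\mathbf w_t),\mathbf w^*-\mathbf u_t\rangle+\langle\mathbf g_t,\mathbf u_{t+1}-\mathbf w^*\rangle+\langle\mathbf e_t,\mathbf w^*-\mathbf u_t\rangle-\langle\mathbf e_t,\boldsymbol\delta_t\rangle.$$

The third term has mean zero. For the fourth, we use

$$-\tau\langle\mathbf e_t,\boldsymbol\delta_t\rangle\le\frac{\|\mathbf e_t\|^2}{2(\mu-L)}+\frac{\tau^2(\mu-L)}2\|\boldsymbol\delta_t\|^2.$$

Together with (14) and (15), this yields

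$$\mathrm E\Delta(\mathbf w_{t+1})\le(1-\tau)\Delta(\mathbf x)+\frac{\tau^2}2\mathrm EA_t+\mathrm ER_t,\tag{16}$$

where

$$R_t=\frac{\|\mathbf e_t\|^2}{2(\mu-L)}-(1-\tau)G_t-\frac{\tau^2\gamma}2\|\mathbf u_{t+1}-\mathbf z\|^2.$$

We claim that $\sum_t\mathrm ER_t\le0$. In both parameter settings, $\mathrm E\|\mathbf e_t\|^2\le\mathrm E\|\nabla f_t(\mathbf w_t)-\nabla f_t(\bar{\mathbf w})\|^2$.

In the first setting, this is at most $L^2\tau^2\mathrm E\|\mathbf u_t-\mathbf z\|^2$. Since $L^2/(\mu-L)=\gamma$ and $\mathbf u_1=\mathbf z$, the claim follows by telescoping.

In the second setting, $\bar{\mathbf w}=\mathbf x$. Every convex $L$-smooth $f$ on $\mathbb R^d$ satisfies [12, Theorem 2.1.5]

$$\|\nabla f(\mathbf w)-\nabla f(\mathbf x)\|^2\le2L\big(f(\mathbf x)-f(\mathbf w)-\langle\nabla f(\mathbf w),\mathbf x-\mathbf w\rangle\big).$$

Hence $\mathrm E\|\mathbf e_t\|^2\le2L\,\mathrm EG_t$, and the claim follows from $L/(\mu-L)\le1-\tau$.

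Finally, by convexity of the squared norm,

$$\sum_{t=1}^TA_t=(\mu+\gamma T)\rho_1-\mu\rho_{T+1}-\gamma\sum_{t=1}^T\rho_{t+1}\le TB\big(\rho_1-\|\mathbf z^+-\mathbf w^*\|^2\big).$$

Averaging (16) over $t$ and using convexity of $F$ proves (13). ∎

**Proof of Theorem 2.** Let $v=\tilde K^{-1/2}$. At the start of a stage, strong convexity gives $\|\mathbf z-\mathbf w^*\|^2\le2\Delta(\mathbf x)/\lambda$.

Suppose $\tilde K\ge1/81$. All $\tau_k$ are at most $1/2$, so $B$ is the same in every epoch and $B/\lambda\le3\tilde K$. We also have $(1-\tau_k)/\tau_k^2\le1/\tau_{k-1}^2$ and $(1-\tau_1)/\tau_1^2=2$. Dividing (13) by $\tau_k^2$ and telescoping shows that a stage multiplies the expected error by at most

$$\frac{4(2+3\tilde K)}{(M+3)^2}\le\frac12.$$

Since $M\le23\sqrt{\tilde K}$, we get $\mathrm E[\mathrm{err}]\le2^{-\lfloor m/M\rfloor}\le2e^{-mv/34}\le2(1+v)^{-m/34}$.

Suppose $\tilde K<1/81$. Then $v>9$, and $B/\lambda\le2\sqrt{\tilde K}$ in both settings. By (13), each epoch multiplies the expected error by at most $3/v\le(1+v)^{-1/4}$. So the same bound holds.

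Since $T\ge(1+N/m)/3$, we have $1+K_m^{-1/2}\le1+\sqrt3\,v\le(1+v)^2$, which completes the proof. ∎

### 4.4 The Dependence on the Dimension

We need the following case of the matrix Chernoff inequality [14, Theorem 1.1].

**Lemma 5.** *Let $X_1,\dots,X_N$ be independent positive semidefinite $d\times d$ matrices with $\|X_t\|\le R$ and $\sum_t\mathrm EX_t=I$. Then $\frac12I\preceq\sum_tX_t\preceq\frac32I$ with probability at least $1-2de^{-1/(10R)}$.*

**Proof of Theorem 3.** For the lower bound, we may assume $m\le\sqrt\kappa\,\ell$. Take $q=m$ and $r=\min\{m,\lfloor(\ln d)/4\rfloor\}$. The right side of (2) is at most $2400m^3\sqrt d\le d$, so Theorem 1 applies. As in Corollary 1, accuracy $\epsilon$ requires

$$m\ge\frac{\ell\sqrt{K_r}}{144}\ge\frac\ell{144\sqrt2}\min\left\{\sqrt\kappa,\sqrt{\frac{\kappa r}N}\right\}.$$

If the minimum is $\sqrt\kappa$, we obtain the first term of (5). Otherwise, $r=m$ gives the second term and $r=\lfloor(\ln d)/4\rfloor$ gives the third.

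For the upper bound, the first term follows from (4), since $K_m\le\kappa$. For the second, take $m=\lceil180^2\kappa\ell^2/N\rceil$. The assumption $N\le\kappa\ell$ gives $N/(m\kappa)\le1$, so

$$m\ln(1+K_m^{-1/2})\ge\tfrac12\sqrt{mN/\kappa}\ge90\ell.$$

The third term follows from the usual preconditioning argument (see [7]). We may assume $N\ge20\ln(4d)$, since otherwise this term is $\Omega(\sqrt\kappa\,\ell)$. Let $A=\nabla^2F$ and $\eta=20L\ln(4d)/N\le L$. Apply Lemma 5 to

$$X_t=\tfrac1N(A+\eta I)^{-1/2}(\nabla^2f_t+\eta I)(A+\eta I)^{-1/2},\qquad R=\frac{2L}{N\eta}=\frac1{10\ln(4d)}.$$

With probability at least $1/2$, the known matrix $P=\frac1N\sum_t\nabla^2f_t+\eta I$ satisfies

$$\tfrac12A\preceq P\preceq\tfrac32(1+\eta/\lambda)A.$$

Since $N\le\kappa\ln d$, the preconditioned condition number is $O(\kappa\ln d/N)$. Conjugate gradients with preconditioner $P$ therefore reaches relative error $\epsilon$ in $O(\ell\sqrt{\kappa\ln d/N})$ iterations. Each iteration needs one product $A\mathbf v=\nabla F(\mathbf v)-\nabla F(\mathbf 0)$, which costs one full gradient. ∎

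## 5 Conclusion and Future Work

We have determined, up to constant factors, the dimension independent trade-off between full gradients and whole random functions for smooth and strongly convex optimization. The counts $O(\log1/\epsilon)$ and $O(\kappa^2\log1/\epsilon)$ of [16] lie on the optimal curve, and any improvement in order through reuse must depend on the dimension. For convex quadratics, Theorem 3 gives that dependence in its stated range.

Two questions remain open. For nonconvex samples, our construction needs a dimension exponential in $N$, and we do not know whether a dimension exponential in $m$ suffices. For convex samples that are not quadratic, logarithmic factors separate (5) from the upper bound of [8], and the exact cost of reuse in a given dimension is unknown.
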